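# DETECTION OF NELDER-MEAD STAGNATION BY SUFFICIENT DECREASE ALONE FOR POSITIVE DEFINITE HESSIANS AND GENERIC COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelley's sufficient decrease test certifies convergence of the Nelder-Mead iteration provided that the simplices do not become ill conditioned too quickly. We remove this proviso, in every dimension, for generic values of the coefficients of the algorithm and $C^2$ objective functions with positive definite Hessian and bounded level sets. If the test is eventually passed at every iteration, then the simplex condition numbers are bounded and the vertices converge r-linearly to the minimizer. If the iteration stagnates, then the test fails on a positive fraction of the iterations. In each dimension only finitely many points are excluded from an explicit curve of coefficients through the standard ones. The standard coefficients are among the excluded points, and we show that the result is false for them in dimension four and higher.

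**Key words.** Nelder-Mead algorithm, sufficient decrease, stagnation, simplex gradient, simplex condition

**AMS subject classifications.** 65K05, 90C25, 90C56

## 1. Introduction

We consider the Nelder-Mead algorithm [9] for the problem

$$\min_{x\in R^N} f(x),\qquad N\ge 2 .$$

The state of the algorithm is a simplex. Let $f_1\le\dots\le f_{N+1}$ be the values of $f$ at its vertices, let $x_w$ be a vertex with the worst value, and let $\overline x$ be the centroid of the others. The candidates to replace $x_w$ are the points

$$x(\delta)=(1+\delta)\overline x-\delta x_w$$

for four fixed coefficients

$$-1<\delta_{ic}<0<\delta_{oc}<\delta_r<\delta_e . \tag{1.1}$$

ALGORITHM 1.1 (one iteration). *Compute $f_r=f(x(\delta_r))$.*

1. *If $f_r<f_1$, accept $x(\delta_e)$ when its value is less than $f_r$, and accept $x(\delta_r)$ otherwise.*
2. *If $f_1\le f_r<f_N$, accept $x(\delta_r)$.*
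3. *If $f_N\le f_r<f_{N+1}$, accept $x(\delta_{oc})$ when its value is at most $f_r$.*
4. *If $f_r\ge f_{N+1}$, accept $x(\delta_{ic})$ when its value is less than $f_{N+1}$.*

*If no point is accepted, shrink the simplex toward its best vertex.*

We call a step a reflection, an expansion, or an outside or inside contraction according to the coefficient that is accepted. Ties may be broken in any way, and the iteration is continued indefinitely.

McKinnon [8] showed that the simplices can collapse onto a nonstationary point. To detect such failures Kelley [5] proposed the test

$$\underline f^{k+1}-\underline f^{k}<-\alpha\|D^k\|^2 . \tag{1.2}$$

Here $\alpha>0$, $\underline f^k$ is the mean of the vertex values on the $k$th simplex $S^k$, and the simplex gradient $D^k$ is the gradient of the affine interpolant of $f$ on $S^k$. His convergence theorem [5, Theorem 3.1] needs (1.2) for all large $k$ and also

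$$\sigma_+(S^k)\,\kappa(V^k)\to0 . \tag{1.3}$$

The columns of $V^k$ are the edges at the best vertex, $\sigma_+$ is the length of the longest of them, and $\kappa$ is the condition number.

Neither the algorithm nor the test imposes (1.3). Without it, a flat simplex whose vertices lie close to a level set can have a small simplex gradient at a place where $\nabla f$ is large. So [5] leaves open whether the test detects stagnation caused by degenerating simplices, which is the kind seen in [8].

Later convergence results either restrict the dimension or control the geometry. Lagarias, Reeds, Wright, and Wright [7] treat strictly convex functions, with convergence in one variable and partial results in two. Lagarias, Poonen, and Wright [6] prove convergence in two variables, for the class of functions used here, when expansions are omitted. Galántai [3] uses matrix products to give conditions under which the simplices have a limit. The convergent variants in [1], [10], [14] add safeguards on the shape of the simplex, and the complexity bounds in [2] are for a method whose simplices stay regular.

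We show that (1.3) follows from (1.2) when $f$ is $C^2$ with positive definite Hessian and bounded level sets and the coefficients are *nonresonant*. On the curve

$$\delta_r=\frac1{2z-1},\quad \delta_e=\frac2{3z-2},\quad \delta_{oc}=\frac1{3z-1},\quad \delta_{ic}=-\frac12,\qquad z>\frac23, \tag{1.4}$$

all but finitely many points are nonresonant in any given dimension. The standard coefficients correspond to $z=1$. Thus every $z\ne1$ sufficiently near $1$ is covered, where the required nearness depends on $N$. A transcendental value, such as $z=3/\pi$, is covered in all dimensions at once.

The idea is as follows. The change $D^{k+1}-D^k$ is the product of an interpolation residual and the gradient of a barycentric coordinate. On a flat simplex this change is large unless the residual nearly vanishes or the replaced vertex takes almost no part in the degeneracy. In the limit both exceptions are algebraic equations. For nonresonant coefficients they can persist only if the vertices responsible for the degeneracy stop moving. The other vertices then close in on them, and the conditioning improves.

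In § 2 we set notation and collect some estimates. In § 3.1 we define nonresonance and prove that it is generic. The main results are Theorems 3.4 and 3.5 in § 3.2, and in § 3.3 we apply them to a restarted method. The examples in § 4 show that neither the condition on the coefficients nor the condition on the Hessian can be omitted.

## 2. Notation

We write $\|\cdot\|$ for the $l^2$ norm and $\|\cdot\|_F$ for the Frobenius norm. In § 2 and § 3 we make the following assumption.

ASSUMPTION 2.1.

- *$f\in C^2(R^N)$ has bounded level sets $\{f\le a\}$, and $\nabla^2f$ is positive definite everywhere.*
- *$V^0$ is nonsingular.*
- *The coefficients satisfy (1.1) and $\delta_r\ne1$.*

Let $x^*$ be the minimizer. Strict convexity rules out shrink steps [7]. Indeed $f(\overline x)\le f_N$, and each contraction point lies strictly between $\overline x$ and the point with which it is compared.

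All vertices and trial points lie in a compact convex set containing $x^*$. On that set $\nabla^2f$ is bounded, uniformly continuous, and at least $2\mu I$ for some $\mu>0$. The letter $C$ denotes positive constants that do not depend on $k$.

We do not sort the vertices. They carry permanent labels $0,\dots,N$, and a new vertex inherits the label of the one it replaces. Step $k$ is described by the *move* $(w_k,\delta_k)$, consisting of the label replaced and the coefficient accepted.

Let $H=\{c\in R^{N+1}:\sum_i c_i=0\}$. Let $u_w\in H$ have entry $1$ in position $w$ and $-1/N$ elsewhere, and define the matrix $M_w(a)$ by

$$M_w(a)c=c-(1+a)c_wu_w .$$

For $c\in H$ the vector $c_wu_w$ is the orthogonal projection of $c$ on $u_w$. So $M_w(a)$ multiplies $u_w$ by $-a$, fixes the orthogonal complement of $u_w$ in $H$, and satisfies

$$\|M_w(a)c\|^2=\|c\|^2+\tfrac{N+1}{N}(a^2-1)c_w^2,\qquad c\in H. \tag{2.1}$$

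Let $x_i^k$ be the vertices of $S^k$, $m^k$ their mean, and $\lambda_i^k$ the barycentric coordinate functions. Let $X^k$ and $Y^k$ be the matrices whose rows are $x_i^k-m^k$ and $\nabla\lambda_i^k$, respectively. Their columns lie in $H$. Substituting the formula for $x(\delta_k)$ gives

$$X^{k+1}=M_{w_k}(\delta_k)X^k,\qquad Y^{k+1}=M_{w_k}(1/\delta_k)Y^k . \tag{2.2}$$

Put

$$\rho_k=\|X^k\|_F,\qquad \nu_k=\|Y^k\|_F .$$

By (2.2), each of these changes by a bounded factor in one step. The rows of $(V^k)^{-1}$ are $N$ of the rows of $Y^k$. Hence, up to factors that depend only on $N$, the quantities $\sigma_+(S^k)$ and $\kappa(V^k)$ equal $\rho_k$ and $\rho_k\nu_k$. In particular (1.3) says that $\rho_k^2\nu_k\to0$.

Let $s_k$ be the difference between the worst and best values on $S^k$. The definition of $D^k$ and the error estimate [5, Lemma 2.2] give

$$s_k\le C\rho_k\|D^k\|,\qquad \|D^k\|\le Cs_k\nu_k,\qquad \|\nabla f(x_i^k)-D^k\|\le C\rho_k^2\nu_k . \tag{2.3}$$

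Let $L_k$ be the affine interpolant on $S^k$. With $w=w_k$, define the residual, the decrease, and the gap by

$$r_k=(f-L_k)(x_w^{k+1}),\qquad \Delta_k=f(x_w^k)-f(x_w^{k+1}),\qquad g_k=f(x_w^k)-L_k(\overline x).$$

Then $\Delta_k=(N+1)(\underline f^k-\underline f^{k+1})>0$ and $\sum_k\Delta_k<\infty$. Taylor's theorem bounds $|f-L_k|$ by $C\rho_k^2$ at every trial point. Therefore

$$\Delta_k=(1+\delta_k)g_k-r_k,\qquad s_k/N\le g_k\le s_k,\qquad |r_k|\le C\rho_k^2 . \tag{2.4}$$

A contraction requires $f_r\ge f_N\ge L_k(\overline x)$, whereas $L_k(x(\delta_r))=L_k(\overline x)-\delta_rg_k$. Thus

$$s_k\le C\rho_k^2\quad\text{if step } k \text{ is a contraction.} \tag{2.5}$$

Since $L_{k+1}-L_k=r_k\lambda_{w_k}^{k+1}$, we also have

$$D^{k+1}-D^k=-\frac{r_k}{\delta_k}\nabla\lambda_{w_k}^k . \tag{2.6}$$

This is the usual update of an interpolation model by a Lagrange function. The link between residuals and geometry is exploited for trust region methods in [11].

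LEMMA 2.1. *For a symmetric matrix $Q$ with columns in $H$, let*

$$E(Q;w,\delta)=\frac{1+\delta}{N}\Big(\big((N+1)\delta+1\big)\tfrac{N+1}{N}Q_{ww}-\operatorname{tr}Q\Big). \tag{2.7}$$

*With $Q^k=\frac12X^k\nabla^2f(m^k)(X^k)^T$ we have $r_k=E(Q^k;w_k,\delta_k)+o(\rho_k^2)$ as $\rho_k\to0$. If $Q\ne0$ is positive semidefinite, then $E(Q;w,\delta_{ic})<0$.*

*Proof.* Affine terms in $f$ do not contribute to $r_k$. Up to an error $o(\rho_k^2)$ we may therefore replace $f$ by the quadratic term of its Taylor expansion at $m^k$. Write $P=(N+1)\delta+1$. Since $x(\delta)-m^k=-(P/N)(x_w-m^k)$, the residual of the quadratic term is

$$\frac{P^2}{N^2}Q_{ww}+\delta Q_{ww}-\frac{1+\delta}{N}(\operatorname{tr}Q-Q_{ww}),$$

which equals (2.7).

A positive semidefinite $Q$ is a sum of matrices $cc^T$ with $c\in H$, so $0\le\frac{N+1}{N}Q_{ww}\le\operatorname{tr}Q$. The last claim follows because $P<1$ when $\delta=\delta_{ic}$. ☐

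The first step in the next proof is essentially the descent property of Gao and Han [4].

LEMMA 2.2. *There are $C_1>0$ and $C_2\in R$ such that, for all $k$,*

$$\rho_k^2\le C_1\Delta_k+C_2(\rho_{k+1}^2-\rho_k^2). \tag{2.8}$$

*Consequently $\rho_k\to0$.*

*Proof.* Suppose that $-1<\delta<\delta'$, $\delta'\ge0$, and $f(x(\delta'))\le f(x_w)$. Then $x(\delta)$ is a convex combination of $x(\delta')$ and all the vertices, with positive weights that depend only on $N$, $\delta$, and $\delta'$. Strong convexity gives $f(x(\delta))\le f(x_w)-\rho_k^2/C$. Taking $(\delta,\delta')$ to be $(\delta_{ic},0)$, $(\delta_{oc},\delta_r)$, or $(\delta_r,\delta_e)$ shows that

$$\rho_k^2\le C\Delta_k\quad\text{unless step } k \text{ is a reflection.} \tag{2.9}$$

For a reflection let $b=\|x_w-\overline x\|$. We have

$$f_r+\delta_rf(x_w)\le(1+\delta_r)f(\overline x)+Cb^2,\qquad f(\overline x)\le f(x_w)-\frac\mu N\sum_{i\ne w}\|x_i-\overline x\|^2 .$$

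The last sum is $\rho_k^2-\frac N{N+1}b^2$, so $\rho_k^2\le C(\Delta_k+b^2)$. By (2.1),

$$\rho_{k+1}^2-\rho_k^2=\tfrac N{N+1}(\delta_r^2-1)b^2 .$$

Since $\delta_r\ne1$, this proves (2.8) for reflections. By (2.9) it holds for the other steps after $C_1$ is increased. The $\rho_k$ are bounded, so summing (2.8) gives $\sum_k\rho_k^2<\infty$. ☐

The best value is nonincreasing and $\rho_k\to0$, so there are only two possibilities. Either all vertices converge to $x^*$, or $\|\nabla f(x_i^k)\|$ is bounded away from zero. In the second case we say that the iteration *stagnates*.

## 3. Sufficient Decrease and the Simplex Condition

### 3.1. Nonresonant Coefficients

The right side of (2.6) is a product of two factors. The following definition limits the ways in which they can vanish. It refers to arbitrary sequences of moves $(w_j,\delta_j)$, $j\ge0$, and does not involve $f$.

DEFINITION 3.1. *Coefficients satisfying (1.1) are nonresonant in dimension $N$ if $\delta_r\ne1$ and there is an integer $p$ for which every sequence of moves has these two properties.*

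**(R1)** *Let $Q^0\ne0$ be positive semidefinite with columns in $H$, and let $Q^{j+1}=M_{w_j}(\delta_j)Q^jM_{w_j}(\delta_j)^T$. Then $E(Q^j;w_j,\delta_j)\ne0$ for some $j<p$.*

**(R2)** *Let $c^0\in H$ and $c^{j+1}=M_{w_j}(1/\delta_j)c^j$. If $c^j_{w_j}=0$ at every inside contraction, and at least once in any $p$ consecutive moves, then $c^j_{w_j}=0$ for all large $j$.*

Fix $\delta_{ic}\in(-1,0)$ and $0<\beta_e<\beta_r<\beta_{oc}$. Define a curve of coefficients by

$$1+\frac1{\delta_t(z)}=\beta_tz,\qquad t\in\{r,e,oc\},\quad z>1/\beta_e . \tag{3.1}$$

Every choice of coefficients satisfying (1.1) lies on such a curve. The curve (1.4) has $(\beta_e,\beta_r,\beta_{oc})=(3/2,2,3)$.

THEOREM 3.2. *For each $N\ge2$, the coefficients (3.1) are nonresonant for all but finitely many $z$. If the $\beta_t$ are rational, then the exceptional $z$ are algebraic.*

*Proof.* Let $F$ be the field generated over the rationals by the $\beta_t$. We regard $z$ as an indeterminate and work over the field $F(z)$, using only moves of the types $r$, $e$, and $oc$. Write $\beta_j$ for the value of $\beta_t$ that belongs to move $j$.

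We use König's lemma in the following form. If a set of words over a finite alphabet is closed under taking prefixes and contains arbitrarily long words, then some infinite word has all of its prefixes in the set.

*Property (R1).* A word of moves determines linear forms $\ell_j(Q^0)=E(Q^j;w_j,\delta_j)$ on the space of symmetric matrices with zero column sums. Call the word *bad* if the form $\operatorname{tr}Q^0$ is not in their span. Prefixes of bad words are bad.

Suppose that there are arbitrarily long bad words. By König's lemma and finite dimensional duality, there are an infinite word and a matrix $Q^0$ over $F(z)$ with $\operatorname{tr}Q^0\ne0$ and $\ell_j(Q^0)=0$ for all $j$. After clearing denominators, the entries of $Q^0$ are polynomials.

The matrix form of (2.1) is

$$\operatorname{tr}Q^{j+1}=\operatorname{tr}Q^j+\tfrac{N+1}N(\delta_j^2-1)Q^j_{w_jw_j}.$$

We use $\ell_j=0$ to eliminate the diagonal entry and obtain

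$$\operatorname{tr}Q^n=\operatorname{tr}Q^0\prod_{j<n}\frac{\delta_j(\delta_j+N+1)}{(N+1)\delta_j+1}=\operatorname{tr}Q^0\prod_{j<n}\frac{(N+1)\beta_jz-N}{(\beta_jz-1)(\beta_jz+N)} .$$

The entries of $Q^n$ can have poles only at the positive numbers $1/\beta_t$. The numerators in the last product also vanish only at positive numbers. Hence $\prod_{j<n}(\beta_jz+N)$ divides the nonzero polynomial $\operatorname{tr}Q^0$ for every $n$, which is impossible.

So there is $p$ such that no word of length $p$ is bad. For each of the finitely many words of that length, fix an identity

$$\operatorname{tr}Q^0=\sum_{j<p}b_j(z)\ell_j(Q^0),\qquad b_j\in F(z).$$

These identities hold for real matrices at each real $z>1/\beta_e$ that is not a pole of one of the $b_j$. At such $z$, (R1) holds if there is no inside contraction among the first $p$ moves. If there is one, (R1) follows from Lemma 2.1.

*Property (R2).* We first prove a version for polynomials. Let

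$$c^{j+1}=c^j-\beta_jz\,a_ju_{w_j},\qquad a_j=c^j_{w_j}, \tag{3.2}$$

where $c^0$ has polynomial entries that sum to zero. Suppose that infinitely many $c^j$ have an entry that is the zero polynomial. We claim that $a_j=0$ for all large $j$.

Let the degree of a vector be the largest degree of its entries. If the degree increases at move $j$, then the leading coefficient of $c^{j+1}$ is a nonzero multiple of $u_{w_j}$. All entries of $c^{j+1}$ then have full degree, so the degree increases at the next move too. By induction no later vector has a zero entry, contrary to our hypothesis. The degrees of the $c^j$ and the $a_j$ are therefore bounded.

Now evaluate (3.2) at a real $z\in(0,2/\beta_{oc})$. There $|\beta_tz-1|<1$ for each $t$, and (2.1) gives $\sum_ja_j(z)^2<\infty$. So $a_j\to0$ pointwise on an interval. Since the degrees are bounded, all coefficients of $a_j$ tend to zero.

Suppose that $z^d$ divides $a_j$ for all large $j$, as is true for $d=0$. By (3.2), the coefficient of $z^d$ in $c^j$ is eventually constant. The coefficient of $z^d$ in $a_j$ therefore takes only finitely many values. As it tends to zero, it is eventually zero. Thus $z^{d+1}$ divides $a_j$ for all large $j$. The claim follows once $d$ exceeds the bound on the degrees.

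We next pass to finite words. A *block* is a word of between $1$ and $p$ moves together with a label $i$. There are finitely many blocks. Through (3.2), a string of blocks determines two families of linear forms in $c^0$:

- the *move forms* $a_j$;
- the *end forms*, which give, for each block, entry $i$ of the vector at the end of that block.

Call the string *bad* if none of its move forms is in the span of its end forms. Prefixes of bad strings are bad.

Suppose that there are arbitrarily long bad strings. König's lemma gives an infinite string in which no move form is in the span of the end forms. Choose a basis of polynomial vectors for the common null space of the end forms. The claim applies to each basis vector. So all late move forms vanish on this null space and hence lie in the span of the end forms, a contradiction.

Consequently there is $q$ such that, in each string of $q$ blocks, some move form is a combination of the end forms with coefficients in $F(z)$. Fix one such identity for each string, and exclude the poles of their coefficients.

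Let $z$ be a real value that has not been excluded, and suppose that a real sequence $c^j$ violates (R2). A move with $c^j_{w_j}=0$ leaves the vector unchanged. The other moves form infinitely many maximal runs. Each run has fewer than $p$ moves, contains no inside contraction, and ends at a vector with a zero entry. The first $q$ runs give a string of blocks for which all end forms vanish at $c^0$ and no move form does. This contradicts the identity for that string.

Finally exclude $z=2/\beta_r$, where $\delta_r=1$. We have excluded finitely many values in all, and each is algebraic over $F$. ☐

### 3.2. Convergence Results

The next lemma is the central estimate. It says that if the simplex gradient changes little in comparison with the error bound in (2.3), then the conditioning must soon improve.

LEMMA 3.3. *Let Assumption 2.1 hold with nonresonant coefficients, and let $B>0$. There is an integer $T$ with the following property. Suppose that $k\ge T$, that*

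$$\|D^{k+j+1}-D^{k+j}\|\le\rho_k^2\nu_k/T\quad\text{for }0\le j<T, \tag{3.3}$$

*and that either $\delta_r>1$ or $s_k\le B\rho_k^2$. Then for some $j$ with $1\le j\le T$,*

$$\rho_{k+j}\le\rho_k\quad\text{and}\quad\rho_{k+j}\nu_{k+j}\le\tfrac12\rho_k\nu_k . \tag{3.4}$$

*Proof.* If not, then for each $n$ there is $k_n\ge n$ at which the statement fails with $T=n$. By a diagonal argument we may assume that, for each $j$, the move at step $k_n+j$ is independent of $n$ for large $n$. In this proof we denote that move by $(w_j,\delta_j)$.

We may also assume that $\frac12\nabla^2f(m^{k_n})\to A$, where $A$ is positive definite, and that the limits

$$\hat X^j=\lim_nX^{k_n+j}/\rho_{k_n},\qquad \hat Y^j=\lim_nY^{k_n+j}/\nu_{k_n}$$

exist. They satisfy (2.2) and are nonzero. Let $\hat\rho_j$ and $\hat\nu_j$ be their Frobenius norms. The failure of (3.4) implies

$$\hat\rho_j\ge\min\{1,\,1/(2\hat\nu_j)\}\quad\text{for all }j\ge1 . \tag{3.5}$$

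*Step 1: one vertex stops moving.* Let $\hat Q^j=\hat X^jA(\hat X^j)^T$. By Lemmas 2.1 and 2.2,

$$r_{k_n+j}/\rho_{k_n}^2\to\hat r_j=E(\hat Q^j;w_j,\delta_j).$$

By (2.6) and (3.3), row $w_j$ of $\hat Y^j$ is zero whenever $\hat r_j\ne0$. We have $\hat r_j\ne0$ at every inside contraction, by Lemma 2.1, and at least once in any $p$ consecutive moves, by (R1).

We apply (R2) to each column of $\hat Y^j$. There is $J$ such that row $w_j$ of $\hat Y^j$ is zero for all $j\ge J$. Hence $\hat Y^j=\hat Y^J$ for $j\ge J$, and (3.5) gives

$$\inf_j\hat\rho_j>0 . \tag{3.6}$$

Let $i$ be the label of a nonzero row of $\hat Y^J$. Then $w_j\ne i$ for all $j\ge J$.

*Step 2: the total decrease is finite.* Let $a_n=\max\{s_{k_n+J},\rho_{k_n}^2\}$. We have $\Delta_k\le C(s_k+\rho_k^2)$ by (2.4), and $s_{k+1}\le s_k+\Delta_k$. So along a further subsequence the finite limits

$$\hat f_l^j=\lim_n\frac{f(x_l^{k_n+j})-f(x_i^{k_n+J})}{a_n},\qquad 0\le l\le N,\quad j\ge J,$$

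exist. Let $\hat\Delta_j$, $\hat s_j$, and $\hat g_j$ be the corresponding limits of the decrease, spread, and gap.

For each $l$ the sequence $\hat f_l^j$ is nonincreasing. It changes only when it is a largest value, and $\hat f_i^j=0$ for all $j\ge J$. A sequence that becomes negative is thus constant from then on. All the sequences are therefore bounded, and

$$\sum_{j\ge J}\hat\Delta_j<\infty,\qquad\sup_{j\ge J}\hat s_j<\infty . \tag{3.7}$$

We may assume that $\rho_{k_n}^2/a_n\to\theta\in[0,1]$. It remains to rule out $\theta=0$ and $\theta>0$.

*Step 3: $\theta=0$.* If $s_{k_n}\le B\rho_{k_n}^2$, then $a_n=O(\rho_{k_n}^2)$. So this case can arise only when $\delta_r>1$.

Here $\hat s_J=1$, and the residuals are $o(a_n)$. Let $\phi^j\in H$ be the vector of the values $\hat f_l^j$ with their mean subtracted. Then $\phi^{j+1}=M_{w_j}(\delta_j)\phi^j$, so $\hat s_j>0$ for all $j\ge J$.

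By (2.5), none of these moves is a contraction. Thus $\delta_j>1$, and $\|\phi^j\|$ is nondecreasing by (2.1). It follows that $\hat\Delta_j=(1+\delta_j)\hat g_j\ge\hat s_j/N$ is bounded away from zero. This contradicts (3.7).

*Step 4: $\theta>0$.* We pass to the limit in (2.8) and sum, obtaining

$$\sum_{j=J}^{l-1}\hat\rho_j^2\le\frac{C_1}\theta\sum_{j\ge J}\hat\Delta_j+C_2(\hat\rho_l^2-\hat\rho_J^2).$$

By (3.6) and (3.7), $\hat\rho_l\to\infty$, and hence $\operatorname{tr}\hat Q^l\to\infty$. On the other hand $\theta\hat r_j=(1+\delta_j)\hat g_j-\hat\Delta_j$ is bounded.

Choose a sequence of indices $l\to\infty$ along which the $p$ moves starting at $l$ are the same and $\hat Q^l/\operatorname{tr}\hat Q^l$ converges. The limit is positive semidefinite with trace one. Since $E$ is linear in $Q$, this limit gives $E=0$ at each of those $p$ moves. This contradicts (R1). ☐

We can now state the main result.

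THEOREM 3.4. *Let Assumption 2.1 hold with nonresonant coefficients, and let $\alpha>0$.*

*(a) If (1.2) holds for all but finitely many $k$, then $\sup_k\kappa(V^k)<\infty$, and there are $C>0$ and $\eta\in(0,1)$ such that*

$$\max_i\|x_i^k-x^*\|\le C\eta^k .$$

*(b) If the iteration stagnates, then*

$$\liminf_{n\to\infty}\frac1n\,\#\{k<n:\ (1.2)\text{ fails at step }k\}>0 .$$

*Proof.* If (1.2) holds at step $k$, then (2.3) and (2.4) give

$$\|D^k\|^2\le C\Delta_k\le C(\rho_k\|D^k\|+\rho_k^2).$$

So there is $B$ such that, at every such step,

$$\|D^k\|\le B\rho_k,\qquad s_k\le B\rho_k^2 . \tag{3.8}$$

Take $T$ from Lemma 3.3 for this $B$. Put $\chi_k=\rho_k\nu_k$. Then $\chi_k$ is bounded away from zero, and $\chi_{k+1}\le\Lambda\chi_k$ for some $\Lambda>1$.

Call $k$ *clean* if (1.2) holds at steps $k,\dots,k+T$. At a clean index the left side of (3.3) is at most $C\rho_k$, by (3.8). Lemma 3.3 therefore provides $K$ such that

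$$k\ge T,\quad k\text{ clean},\quad\chi_k\ge K\quad\Longrightarrow\quad\chi_{k+j}\le\chi_k/2\ \text{ for some }1\le j\le T . \tag{3.9}$$

Starting from a large index $k_0$, form an increasing sequence of indices as follows. Jump from $k$ to $k+j$ when (3.9) applies, and take a unit step to $k+1$ otherwise.

(a) Every large index is clean. Along our sequence, $\chi_k\le\max\{\chi_{k_0},\Lambda K\}$. At the indices in between, this bound is exceeded by at most a factor of $\Lambda^T$. Hence $\kappa(V^k)$ is bounded.

Strong convexity, (2.3), and (3.8) now give, for large $k$,

$$\|x_i^k-x^*\|\le C\|\nabla f(x_i^k)\|\le C\rho_k .$$

Therefore

$$\sum_{j\ge k}\Delta_j\le\sum_i\big(f(x_i^k)-f(x^*)\big)\le C\rho_k^2 .$$

Let $t_k=\sum_{j\ge k}\rho_j^2$. Summing (2.8) from $k$ to infinity yields $t_k\le C\rho_k^2=C(t_k-t_{k+1})$. So $t_k$ decreases geometrically, and the rate follows from $\rho_k^2\le t_k$.

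(b) At clean indices $D^k\to0$, by (3.8), while the true gradients are bounded away from zero. By (2.3), $\rho_k\chi_k$ is bounded away from zero at large clean indices. Since $\rho_k\to0$, we have $\chi_k\ge K$ at every large clean index. Thus unit steps are taken only from indices that are not clean.

Suppose that $a$ jumps and $b$ unit steps are needed to reach or pass $n$. Then

$$aT+b\ge n-k_0,\qquad 2^{-a}\Lambda^b\chi_{k_0}\ge\inf_k\chi_k>0 .$$

The second inequality gives $a\le b\log_2\Lambda+C$, and then the first gives $b\ge n/C-C$. One failure of (1.2) prevents at most $T+1$ indices from being clean. So there are at least $b/(T+1)$ failures before step $n+T$. ☐

When $\delta_r>1$ the form of the test does not matter, because (1.3) can be expressed in terms of the simplex gradients alone.

THEOREM 3.5. *Let Assumption 2.1 hold with nonresonant coefficients and $\delta_r>1$. The following are equivalent, and each implies that the vertices converge to $x^*$.*

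1. *$D^{k+1}-D^k\to0$.*
2. *$\sigma_+(S^k)\kappa(V^k)\to0$.*
3. *$D^k\to0$.*

*Proof.* Let $\Gamma_k=\rho_k^2\nu_k$, and choose $\Lambda>1$ with $\Gamma_{k+1}\le\Lambda\Gamma_k$.

Assume statement 1 and let $\epsilon>0$. For large $k$, the inequality $\Gamma_k\ge\epsilon$ implies (3.3). By (3.4), $\Gamma_k$ is then halved within $T$ steps. Following indices as in the previous proof, we find that $\limsup\Gamma_k\le\Lambda^{T+1}\epsilon$. Since $T$ does not depend on $\epsilon$, statement 2 follows.

Assume statement 2. Reflections and expansions do not decrease $\rho_k$, and $\rho_k\to0$. So there are infinitely many contractions. At these steps (2.3) and (2.5) give $\|\nabla f(x_i^k)\|\le C\Gamma_k\to0$. Thus the iteration does not stagnate, and the vertices converge to $x^*$. Statement 3 now follows from (2.3), and it clearly implies statement 1. ☐

In particular, under the hypotheses of Theorem 3.5, the right side of (1.2) may be replaced by $-\Phi(\|D^k\|)$ for any nondecreasing $\Phi$ that is positive on $(0,\infty)$. Passing this test for all large $k$ forces $D^k\to0$, and hence convergence.

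### 3.3. Oriented Restarts

Theorem 3.4 shows that (1.2) can be the only monitor in a convergent method. We use an orthogonal restart as in [5], but with different rules for its length and orientation. By (3.8), a well conditioned simplex that is very small in comparison with $\|\nabla f\|$ fails the test. For this reason we let the restart lengths decrease slowly.

Fix $h>0$. After the step at which (1.2) fails for the $n$th time, let $x$ be the best vertex and $h_n=h/n$. Restart with the vertices

$$x,\qquad x\pm h_ne_l,\quad1\le l\le N, \tag{3.10}$$

where $e_l$ is the $l$th coordinate vector and each sign is chosen to give the smaller value of $f$.

COROLLARY 3.6. *Let Assumption 2.1 hold with nonresonant coefficients. For any $\alpha,h>0$, the best vertex of the iteration with restarts (3.10) converges to $x^*$.*

*Proof.* If there are finitely many restarts, apply Theorem 3.4(a) after the last one.

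Otherwise the usual argument for coordinate search applies. The best value never increases, and the $n$th restart lowers it by at least $h_n\|\nabla f(x)\|_\infty-Ch_n^2$. Since $\sum h_n=\infty$ and $\sum h_n^2<\infty$, the gradient tends to zero along a subsequence of the restart points. Hence the best value tends to $f(x^*)$. ☐

## 4. Examples

In both examples the test is passed at every iteration and no stationary point is approached. The first shows that Theorem 3.4 does not extend to the standard coefficients.

PROPOSITION 4.1. *Let $N\ge4$ and $\alpha>0$, and let the coefficients satisfy (1.1) with $\delta_r=1$. There are a strongly convex $f\in C^\infty(R^N)$ and a regular initial simplex such that (1.2) holds for all $k$ and the vertices stay away from the minimizer.*

*Proof.* Start with a regular simplex with unit edges, and allow only reflections of the vertices labeled $1$, $2$, and $3$. All resulting simplices are congruent to the first.

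Put the origin at the centroid of the $N-2$ fixed vertices. Let $P$ be the orthogonal projection on their span, and let $R\in(0,1)$ be their common norm. Every other vertex is at distance one from each fixed vertex, so it satisfies $Px=0$ and $\|x\|^2=1-R^2$. Hence

$$f_0(x)=\frac{\|Px\|^2}{R^2}+\frac{\|x-Px\|^2}{1-R^2}$$

equals $1$ at every vertex that can occur.

Call a word in the labels $1,2,3$ *reduced* if adjacent letters differ. Given a starting simplex, the *point* of a nonempty reduced word is the vertex created by its last reflection.

Consider the barycentric coordinate of this point with respect to a fixed vertex of the starting simplex. By induction it is a monic integer polynomial in $2/N$, of degree equal to the length of the word. Since $2/N$ is rational and not an integer, this coordinate is not an integer. So the point is not a vertex of the starting simplex. (This is the type of argument used for chains of tetrahedra in [13].)

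Two distinct reduced words have distinct points. To see this, start from the simplex reached by the shorter word, or by either if their lengths are equal, and apply the preceding fact. By congruence, there are therefore $d_m>0$ with the following property. From any of our simplices, its vertices and the points of the reduced words of length at most $2^m$ are pairwise at least $d_m$ apart.

We now choose an infinite reduced word for which every vertex is isolated. We interleave the requirements, as one does in Schmidt's games [12]. Let $y_1,y_2,\dots$ be the vertices in order of appearance, and let $B_m$ be the open ball of radius $d_m/2$ about $y_m$. Choose $w_0\in\{1,2,3\}$ arbitrarily.

For $k\ge1$ let $m$ be determined by $k\equiv2^{m-1}\pmod{2^m}$. The vertex $y_m$ has already appeared. At most one reduced word of length at most $2^m$ from $S^k$ has its point in $B_m$. Choose $w_k\in\{1,2,3\}$ different from $w_{k-1}$ and from the first letter of that word, if there is one.

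Then steps $k,\dots,k+2^m-1$ create no vertex in $B_m$. This accounts for all steps from $2^{m-1}$ on. Vertices created after $y_m$ and before that step lie outside $B_m$ by the definition of $d_m$. So each $y_m$ is isolated among the vertices.

Let $\psi_k\in C_c^\infty(R^N)$ equal $1$ at the vertex removed at step $k$ and $0$ at all other vertices. Put

$$f=f_0+\sum_k\epsilon_k\psi_k,\qquad0<\epsilon_{k+1}\le\epsilon_k/2 .$$

If the $\epsilon_k$ are small enough, then $f$ is $C^\infty$ and strongly convex.

The vertex removed at step $k$ has value $1+\epsilon_k$, and vertices that are never removed have value $1$. At step $k$, therefore,

$$f_1=1\le f_r\le1+\epsilon_{k+2}<f_N=1+\epsilon_{k+1}<f_{N+1}=1+\epsilon_k .$$

So Algorithm 1.1 follows the chosen word. We have $\Delta_k\ge\epsilon_k/2$, and $\|D^k\|\le C\epsilon_k$ with $C$ depending only on $N$. Thus (1.2) holds for all $k$ if $\epsilon_0$ is small. All vertex values are at least $1$, whereas $f(0)<1$ by strict convexity. ☐

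The second example uses the simplices of [8] with a different objective function. It applies to all points of (1.4) near $z=1$, including the nonresonant ones.

PROPOSITION 4.2. *Let $N=2$ and $\alpha>0$, and let the coefficients satisfy (1.1) with $\delta_{ic}=-1/2$ and $\delta_r\ge3/4$. There are a $C^2$ function with bounded level sets and a nondegenerate initial simplex such that (1.2) holds for all $k$ and the simplices converge to a nonstationary point.*

*Proof.* Let $\lambda_\pm=(1\pm\sqrt{33})/8$ and $v_k=(\lambda_+^k,\lambda_-^k)$. Then

$$v_{k+2}=\tfrac14v_{k+1}+\tfrac12v_k,\qquad\lambda_+^4<|\lambda_-|<\lambda_+^3 .$$

Let $\psi$ be smooth, with $\psi(1)=1$ and support in a sufficiently small neighborhood of $1$. Since $|\lambda_-|<\lambda_+^2$, the function

$$u(x,y)=y-\sum_{k\ge0}\lambda_-^k\psi(x/\lambda_+^k)$$

is $C^2$. It vanishes at every $v_k$ and equals $y$ for $x\le0$. For $0<\epsilon\le1$ and $K>0$ set

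$$f=u+u^2+\epsilon\max\{x,0\}^8+K\max\{-x,0\}^3 .$$

Then $f$ has bounded level sets, $f(0)=0$, $\nabla f(0)=(0,1)$, and $f(v_k)=\epsilon\lambda_+^{8k}$.

The reflection point of the simplex $\{0,v_{k+1},v_k\}$ is $(-a\lambda_+^k,b\lambda_-^k)$, where $a$ and $b$ are independent of $k$ and $a=\delta_r-(1+\delta_r)\lambda_+/2>0$. Its value is at least $(Ka^3-|b|)\lambda_+^{3k}$. For large $K$ this exceeds $f(v_k)$ for every $k$. Starting from $\{0,v_1,v_0\}$, each step is therefore an inside contraction, and $S^k=\{0,v_{k+1},v_k\}$.

Finally,

$$\|D^k\|\le C\epsilon\lambda_+^{8k}|\lambda_-|^{-k}\le C\epsilon\lambda_+^{4k},\qquad\Delta_k=\epsilon(1-\lambda_+^{16})\lambda_+^{8k},$$

with $C$ independent of $\epsilon$. So (1.2) holds for all $k$ when $\epsilon$ is small. ☐

The simplices in Proposition 4.1 do not collapse. We have not determined whether, for the standard coefficients and the functions of Assumption 2.1, the test together with $\sigma_+(S^k)\to0$ implies convergence in every dimension. The constants in Theorem 3.4 come from a compactness argument and are not explicit. The theorem rules out undetected stagnation, but it does not rule out failures of the test during a convergent iteration.
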